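# The Approximation Threshold of Minimum Cost Source Location in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The source location problem asks for a minimum-cost vertex set $S$ in a capacitated network such that the maximum flow between $S$ and each vertex meets the demand of that vertex. For integral capacities and demands, Sakashita, Makino and Fujishige proved the approximation ratio $1+\ln D$, where $D$ is the total demand. This ratio can be linear in the number $n$ of vertices.

For undirected networks with edge-connectivity requirements and arbitrary rational data, we give a randomized algorithm with ratio $(2+o(1))\ln n$ and expected polynomial running time. We also prove that the ratio $(2-\varepsilon)\ln n$ is NP-hard to achieve, so the constant 2 is optimal. For directed networks with $\tau$ positive demands we obtain the ratio $(2+o(1))\ln(n\tau)$. This is again optimal when $\tau=n^{o(1)}$; for unrestricted $\tau$ we place the best constant between 3 and 4. The upper bounds also hold for the extended problems with monotone concave supply costs.

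## 1 Introduction

Location problems with flow requirements arise when servers must be placed in a network so that every user has enough bandwidth to them, or stays connected to them after link failures. An instance consists of a network on a set $V$ of $n$ vertices with nonnegative capacities $u$, demands $d^-,d^+$ and vertex costs $c$. With $\lambda$ denoting the maximum flow value, the *source location problem* is

$$
\begin{array}{ll}
\text{Minimize} & \sum_{v\in S}c(v)\\
\text{subject to} & \lambda(S,v)\ge d^-(v),\quad \lambda(v,S)\ge d^+(v)\quad (v\in V),\\
& S\subseteq V.
\end{array}\tag{1.1}
$$

An undirected network has a single demand function $d$. In the *extended* problem, we buy a supply at each vertex at a monotone concave cost. We write $D$ for the sum of the demands and $\tau\le 2n$ for the number of positive demands.

In undirected networks, (1.1) is polynomially solvable if either the costs or the demands are uniform; see Arata *et al.* [1]. Sakashita, Makino and Fujishige [17] showed that the general problem is strongly NP-hard, even in undirected networks. They also showed that it is hard to approximate within some constant multiple of $\ln D$. For integral capacities and demands, they gave a greedy $(1+\ln D)$-approximation for the ordinary and extended problems, building on Wolsey [20]. Kortsarz and Nutov [13] later obtained the ratio $O(d_{\max})$ for undirected networks with integral data and maximum demand $d_{\max}$.

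These bounds depend on the size of the numbers, and for the greedy algorithm the dependence is real. Take a star whose center has cost 3 and demand $2^{n-1}$, whose leaves have cost 1 and no demand, and whose edges have capacities $1,2,\dots,2^{n-2}$. The optimum is 3, but the greedy algorithm buys every vertex and pays $n+2$.

In this paper we determine the approximability of the undirected problem as a function of $n$, including the leading constant. Figure 1 lists our results. The upper bounds allow arbitrary rational data and cover the extended problems. The lower bounds hold already for (1.1) with polynomially bounded integers.

| Requirements | Upper bound (randomized) | NP-hard ratio |
|---|---|---|
| edge-connectivity, undirected | $(2+o(1))\ln n$ | $(2-\varepsilon)\ln n$ |
| arc-connectivity, directed, $\tau=n^{o(1)}$ | $(2+o(1))\ln n$ | $(2-\varepsilon)\ln n$ |
| arc-connectivity, directed | $(4+o(1))\ln n$ | $(3-\varepsilon)\ln n$ |
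| vertex-connectivity $\kappa$, extended problem | $(2+o(1))\ln(n\tau)$ | no new bound |

*Figure 1: The bounds proved in this paper.*

When the data are integral and $D$ is small, the bound of [17] can be the better one, and both algorithms may be run.

Our algorithm applies independent rounding to Wolsey's linear relaxation. Rounding with scale factor $s$ multiplies the expected unmet demand by at most $e^{-s}$; see Vondrák [19] and Gupta and Levin [10]. By itself this gives only $O(\ln D)$. Our main lemma shows that, for $s=(2+o(1))\ln n$, some fixed vertex lies outside the most deficient set with probability $1-O(1/n)$. The analysis may treat that vertex as a free source and repeat the argument. The successive steps may involve very different numerical scales, but one random set serves them all. The factor 2 appears because an arc has two ends.

Several ingredients come from earlier work. Knapsack-cover inequalities remove the dependence on the coefficients in covering integer programs (Carr *et al.* [3], Kolliopoulos and Young [12]). We follow [3] in using a rounding procedure as a separation oracle. Ordering elements by the probability that a random set spans them is familiar from contention resolution for matroids [4, 7]. For undirected networks we use the tree structure of deficient sets found by Sakashita, Makino, Nagamochi and Fujishige [18].

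Section 2 fixes the notation, and Section 3 proves the lower bounds. Section 4 describes the extended problems and decomposes the undirected constraints. Section 5 gives the approximation algorithm, and Section 6 lists what remains open.

## 2 Definitions and Preliminaries

For $W\subseteq V$, let $u^-(W)$ and $u^+(W)$ be the total capacities of the arcs entering and leaving $W$. The max-flow min-cut theorem gives

$$
\lambda(S,v)=\min\{u^-(W)\mid v\in W\subseteq V\setminus S\},\tag{2.1}
$$

and likewise for $\lambda(v,S)$ with $u^+$. Both values are $+\infty$ if $v\in S$. In an undirected network the cut capacity is written $u(W)$. It is submodular and posimodular:

$$
u(X)+u(Y)\ge u(X\cap Y)+u(X\cup Y),\qquad u(X)+u(Y)\ge u(X\setminus Y)+u(Y\setminus X).
$$

We write $x(W)=\sum_{v\in W}x(v)$ and $X+v=X\cup\{v\}$, and we put

$$
\omega(n)=\sqrt{\ln n\,\ln\ln n}.
$$

Input numbers are rationals in binary, and we assume $\tau\ge1$. Supply costs are given by evaluation oracles that return rationals of polynomial length. A *Las Vegas $\rho$-approximation algorithm* runs in expected polynomial time and always returns a feasible solution of cost at most $\rho$ times the optimum $OPT$.

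We use Harris's inequality [11]: under a product distribution on subsets, two decreasing events satisfy $\Pr[E_1\cap E_2]\ge\Pr[E_1]\Pr[E_2]$.

## 3 Inapproximability of the Source Location Problems

We combine two known polynomial-time gap reductions from a 3CNF formula $\varphi$.

**Label cover** [2, 16]. For every fixed $\delta>0$, one can construct a biregular bipartite graph with sides $A,B$, alphabets $\Sigma_A,\Sigma_B$ of constant size, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to that of $b$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction of them.

**Set cover** [5, 15]. For every fixed $\varepsilon>0$, one can construct an integer $k\ge1$ and a system of $q$ sets on $p$ elements, with $p+q\ge|\varphi|$. If $\varphi$ is satisfiable, there is a cover by at most $k$ sets. Otherwise every cover has at least $(1-\varepsilon)k\ln(p+q)$ sets.

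The first lemma produces a gap close to $r$ that holds even against fractional solutions. Its colorings follow the partition systems of Lund and Yannakakis [14] and Feige [6].

**Lemma 3.1** *Fix $r\in\{2,3\}$ and $0<\varepsilon<1/2$. From $\varphi$ one can construct in polynomial time a set $I$, an integer $\ell\ge1$, and a list of tests, each an $r$-tuple $(I_1,\dots,I_r)$ of subsets of $I$, with the following properties.*

(i) *If $\varphi$ is satisfiable, some $\ell$-element subset of $I$ meets $I_1\cup\dots\cup I_r$ for every test.*

(ii) *If $\varphi$ is unsatisfiable and $y\in\mathbb R_+^I$ has $\max_i y(I_i)\ge1$ for every test, then $y(I)\ge(1-2\varepsilon)r\ell$.*

**Proof.** Put $\eta=\varepsilon^2/16$ and $\zeta=\varepsilon\eta/18$, and take a label cover instance with $\delta<\varepsilon^3\zeta^2/27$. Let $I=A\times\Sigma_A$ and $\ell=|A|$. For every $b\in B$, every sequence of edges $e_i=(a_i,b)$, $i=1,\dots,r$ (repetitions allowed), and every coloring $\chi:\Sigma_B\to\{1,\dots,r\}$, form the test

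$$
I_i=\{(a_i,\alpha)\mid \chi(\pi_{e_i}(\alpha))=i\}\qquad(i=1,\dots,r).
$$

A labeling that satisfies all edges selects $\ell$ elements of $I$. These meet $I_i$ when $i$ is the color of the label of $b$. This proves (i).

Suppose that $y$ violates (ii). Put $Y_a=\sum_\alpha y(a,\alpha)$, and call $a$ *small* if $Y_a\le(1-\varepsilon)r$. By Markov's inequality, at least an $\varepsilon$ fraction of $A$ is small. Choose $b$ uniformly, and then choose $r$ independent uniform edges at $b$. By biregularity and Jensen's inequality, all of $a_1,\dots,a_r$ are small with probability at least $\varepsilon^3$.

Fix such an outcome, and let $w_i(\beta)=\sum_{\alpha:\pi_{e_i}(\alpha)=\beta}y(a_i,\alpha)$. We claim that

$$
w_i(\beta)\ge\zeta\ \text{ and }\ w_j(\beta)\ge\zeta\quad\text{for some }\beta\text{ and some }i\ne j.\tag{3.1}
$$

Assume not. Call $\beta$ *heavy for $i$* if $w_i(\beta)\ge\eta$. Each label is heavy for at most one index, and at most $9/\eta$ labels are heavy. Give a label that is heavy for $i$ any color other than $i$. Color the remaining labels independently and uniformly.

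The heavy labels contribute at most $9\zeta/\eta=\varepsilon/2$ to $y(I_i)$. The contribution of the other labels has mean at most $1-\varepsilon$ and variance at most $\eta$. By Chebyshev's inequality, it reaches $1-\varepsilon/2$ with probability at most $1/4$. Since $r\le3$, some coloring gives $y(I_i)<1$ for all $i$. This contradicts the assumption on $y$ and proves (3.1).

By symmetry, with probability at least $\varepsilon^3/3$, both $a_1,a_2$ are small and (3.1) holds for $\{i,j\}=\{1,2\}$. Now label each $a$ by $\alpha$ with probability $y(a,\alpha)/Y_a$, arbitrarily if $Y_a=0$. Label each $b$ by choosing a uniform incident edge and projecting an independent sample from the distribution at its other end. The expected fraction of satisfied edges is at least $(\varepsilon^3/3)(\zeta/3)^2>\delta$, a contradiction. □

**Theorem 3.2** *For every fixed $\varepsilon>0$, it is NP-hard to approximate* (1.1)

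(i) *within $(2-\varepsilon)\ln n$ in undirected networks and in directed networks, even if $\tau=1$;*

(ii) *within $(3-\varepsilon)\ln n$ in directed networks.*

*Both statements hold for polynomially bounded integral data.*

**Proof.** Apply Lemma 3.1 with $r=2$ for (i) and $r=3$ for (ii). Let $m$ be the number of tests, and put $Z=|I|+4m+2$. Pad $\varphi$ to length at least $Z^{1/\varepsilon}$, and apply the set cover reduction to the padded formula.

We construct a directed network. It has a *candidate* vertex $(\iota,F)$ for every $\iota\in I$ and every set $F$ of the set system. For each test $(I_1,\dots,I_r)$, add new copies $P_1,\dots,P_r$ of the $p$ elements and the following arcs:

- an arc of capacity $p^2$ from $(\iota,F)$ to the copy of $e$ in $P_i$, whenever $\iota\in I_i$ and $e\in F$;
- an arc of capacity 1 from every vertex of $P_1$ to every vertex of $P_2$;
- an arc of capacity $p$ from every vertex of $P_2$ to a *hub*.

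For $r=2$, all tests share one hub $t$, and $d^-(t)=mp^2$. For $r=3$, each test has its own hub, with an arc of capacity $p^2$ to every $v\in P_3$, and $d^-(v)=p^2$ for these $v$. All other demands are zero. Candidates cost 1, and all other vertices cost $3\ell k(p+q)$.

Let $S$ be a set of candidates. Call a vertex of $P_i$ *covered* if an arc enters it from $S$. If $P_1$ and $P_2$ have $n_1$ and $n_2$ uncovered vertices, the maximum flow that the test can deliver to its hub is

$$
(p-n_2)p+n_2(p-n_1)=p^2-n_1n_2 .
$$

Hence, for either value of $r$, the set $S$ is feasible if and only if every test has some $P_i$ that is completely covered.

If $\varphi$ is satisfiable, the product of the subset in Lemma 3.1(i) with a minimum cover is feasible, and it costs at most $\ell k$.

If $\varphi$ is unsatisfiable, put $k'=(1-\varepsilon)k\ln(p+q)$. For a feasible set $S$ of candidates, let $y(\iota)=|\{F\mid(\iota,F)\in S\}|/k'$. A completely covered $P_i$ forces $y(I_i)\ge1$, so Lemma 3.1(ii) gives $|S|\ge(1-2\varepsilon)r\ell k'$. A solution containing any other vertex also costs at least this much.

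Even after adding one more vertex, $n\le Z(p+q)\le(p+q)^{1+\varepsilon}$. The gap is therefore at least

$$
\frac{(1-2\varepsilon)(1-\varepsilon)}{1+\varepsilon}\,r\ln n .
$$

Rescaling $\varepsilon$ proves the directed statements.

For the undirected statement, take the network for $r=2$ and put $\mu(v)=u^-(\{v\})-u^+(\{v\})$. Ignore the directions and add a vertex $s$ of cost 0. For each $v\ne t$, add an edge $sv$ of capacity $\max\{\mu(v),0\}$ and an edge $tv$ of capacity $\max\{-\mu(v),0\}$. Let $C$ be the total capacity of the new edges at $t$. Since $\mu(t)=d^-(t)$, a set $W$ with $t\in W$ and $s\notin W$ now has cut capacity

$$
u^-(W)+u^+(W)+\mu(W\setminus\{t\})+C=2u^-(W)-d^-(t)+C .
$$

Let $d(t)=d^-(t)+C$ be the only positive demand. By (2.1), $S+s$ is feasible in the new instance if and only if $S$ is feasible in the directed one. The two optima are thus equal. □

## 4 The Extended Problems and Their Structure

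By [17, Lemma 4.1], the extended problem with arc-connectivity requirements is

$$
\begin{array}{ll}
\text{Minimize} & \sum_{v\in V}c_v(x(v))\\
\text{subject to} & x(W)\ge d^-(v)-u^-(W),\quad x(W)\ge d^+(v)-u^+(W)\quad(v\in W\subseteq V),\\
& x\in\mathbb R_+^V ,
\end{array}\tag{4.1}
$$

where each $c_v:\mathbb R_+\to\mathbb R_+$ is nondecreasing and concave. The *integral version* requires $x\in\mathbb Z_+^V$.

The extended problem with vertex-connectivity requirements $\kappa$ is obtained by splitting vertices [17, (4.7)]. Each of its positive demands gives one family of constraints as in (4.1), in a network with $2n$ vertices. Of these vertices, $n$ carry the supplies $x(v)$ and the others carry none. Infinite capacities in that network may be replaced by the demand.

For the rest of this section the network is undirected. Put $d(W)=\max_{v\in W}d(v)$. Call a nonempty set $W$ *essential* if $d(W')-u(W')<d(W)-u(W)$ for every nonempty $W'\subsetneq W$. The next lemma is a version of the tree hypergraph theorem of [18]. We include a proof because we also need the order of the demands along the tree.

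**Lemma 4.1** *One can compute in polynomial time a rooted tree on $V$ in which every essential set induces a subtree and no vertex has larger demand than its parent.*

**Proof.** Number the vertices so that $d(v_1)\ge\dots\ge d(v_n)$. Let $M_j$ minimize $u(M)$ subject to $v_j\in M\subseteq\{v_j,\dots,v_n\}$, taking $M_1=V$. For $k>1$, let the parent of $v_k$ be $v_j$, where $j<k$ is largest with $v_k\in M_j$.

Let $W$ be essential, with first vertex $v_i$. Every proper subset of $W$ containing $v_i$ has larger cut capacity than $W$. Since $u(W\cup M_i)\ge u(M_i)$, submodularity gives $u(W\cap M_i)\le u(W)$. Hence $W\subseteq M_i$.

If $j>i$ and $v_j\notin W$, then $u(M_j\setminus W)\ge u(M_j)$, and posimodularity gives $u(W\setminus M_j)\le u(W)$. As $v_i\notin M_j$, this forces $W\cap M_j=\emptyset$.

Now let $v_k\in W$ with $k>i$ have parent $v_j$. The first conclusion gives $j\ge i$, and the second then gives $v_j\in W$. □

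**Lemma 4.2** *One can compute in polynomial time sets $V_z\subseteq V$ and vectors $f_z\in\mathbb R_+^V$ $(z\in V)$ such that*

(i) $\sum_z|V_z|\le n(1+\log_2n)$;

(ii) *$f_z(W)\le d(W)$ for every $z$ and every nonempty $W$;*

(iii) *every essential set $W$ satisfies $W\subseteq V_z$ and $f_z(W)=d(W)$ for some $z$.*

**Proof.** Take a centroid decomposition of the tree in Lemma 4.1. That is, in the current subtree choose a vertex $z$ whose deletion leaves components of at most half the size. Let $V_z$ be the vertex set of the current subtree, and recurse on the components. This gives (i).

Let $z=z_0,z_1,\dots$ be the path from $z$ to the root. Put $f_z(z_0)=d(z_0)$ and $f_z(z_i)=d(z_i)-d(z_{i-1})\ge0$ for $i\ge1$, and let $f_z$ vanish elsewhere. If $z_i$ is the highest vertex of this path in $W$, then $f_z(W)\le d(z_i)\le d(W)$. If there is no such vertex, then $f_z(W)=0$. This gives (ii).

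For an essential set $W$, let $z$ be the first centroid chosen from $W$. Since $W$ is a subtree, $W\subseteq V_z$. Moreover, $W$ contains the whole path from $z$ to its top vertex, whose demand is $d(W)$. This gives (iii). □

## 5 Approximation Algorithms for the Ordinary and Extended Problems

We first define a covering problem that contains all the problems above, and then give an approximation algorithm for it.

### 5.1 The Quadratic Cover Problem

Call a set function *quadratic supermodular* if it has the form

$$
g(W)=\sum_{\{v,w\}\subseteq W}a_{vw}-\sum_{v\in W}b_v,\qquad a_{vw}\ge0,
$$

where the first sum is over two-element subsets and the $b_v$ have arbitrary signs. For disjoint $X,Y$, put $a(X,Y)=\sum_{v\in X,w\in Y}a_{vw}$. Then, for all $X,Y$,

$$
g(X\cup Y)+g(X\cap Y)=g(X)+g(Y)+a(X\setminus Y,Y\setminus X).\tag{5.1}
$$

Let $g_1,\dots,g_m$ be such functions, given by their coefficients, on ground sets $V_1,\dots,V_m$ with union $V$. The *quadratic cover problem* is

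$$
\text{(QC)}\qquad\text{Minimize } c(S)\quad\text{subject to}\quad g_i(W)\le0\quad(1\le i\le m,\ W\subseteq V_i\setminus S).
$$

Costs are nonnegative, and an infinite cost marks an element that cannot be chosen. The extended form, with nonnegative nondecreasing concave costs, is

$$
\text{(EQC)}\qquad\text{Minimize }\sum_vc_v(x(v))\quad\text{subject to}\quad x\ge0,\quad x(W)\ge g_i(W)\quad(1\le i\le m,\ W\subseteq V_i).
$$

Here specified elements may be required to have $x(v)=0$. The *size* of either problem is $\sum_i|V_i|$. We assume that a feasible solution of finite cost exists.

For a function $g$ on a ground set $V_0$, define

$$
h(S)=\max\{g(W)\mid W\subseteq V_0\setminus S\}\ge0 .
$$

The maximizers are closed under intersection. Let $W(S)$ be the smallest one. Both $h(S)$ and $W(S)$ can be computed in polynomial time by submodular minimization [9]. For $g=g_i$ we write $h_i$ and $W_i$. Thus $S$ is feasible for (QC) exactly when $h_i(S)=0$ for all $i$.

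**Lemma 5.1**

(i) *If $S\subseteq S'$, then $W(S')\subseteq W(S)$.*

(ii) *If $v\notin W(S)$, then $h(S+v)=h(S)$.*

(iii) *The incidence vector $y$ of any feasible solution of* (QC) *satisfies*

$$
\sum_{v\in V}y(v)\bigl(h_i(X)-h_i(X+v)\bigr)\ge h_i(X)\qquad(1\le i\le m,\ X\subseteq V).\tag{5.2}
$$

**Proof.** For (i), the union $W(S)\cup W(S')$ avoids $S$, so its value is at most $g(W(S))$. By (5.1), $g(W(S)\cap W(S'))\ge g(W(S'))$, and the minimality of $W(S')$ gives the claim. Part (ii) is immediate.

For (iii), apply (5.1) to $W(S)$ and $W(S')$ for arbitrary $S,S'$. This gives $h(S)+h(S')\le h(S\cap S')+h(S\cup S')$. Consequently

$$
h(X)-h(X\cup S)\le\sum_{v\in S}\bigl(h(X)-h(X+v)\bigr),
$$

and $h(X\cup S)=0$ for feasible $S$. □

The inequalities (5.2) are those of Wolsey [20].

### 5.2 QC Formulation of the Source Location Problems

**Lemma 5.2** *Problem* (1.1) *is an instance of* (QC)*, and the extended problems with $\lambda$ and $\kappa$ are instances of* (EQC)*, of size at most $2n\tau$. For edge-connectivity in undirected networks, there are such formulations of size at most $n(1+\log_2n)$.*

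**Proof.** The value $-u^-(W)$ is the capacity of the arcs inside $W$ minus the sum of the in-capacities of the vertices of $W$. So $-u^-$ is quadratic supermodular, and the same holds for $-u^+$ and $-u$.

For each positive demand $d^\pm(t)$, take $g(W)=d^\pm(t)\,|W\cap\{t\}|-u^\pm(W)$. Sets that do not contain $t$ impose no condition. The first statement now follows from (2.1) and Section 4. For $\kappa$, we give the name $v$ to the vertex that carries $x(v)$.

For undirected networks, take $g_z(W)=f_z(W)-u(W)$ on $V_z$, as in Lemma 4.2. By part (ii) of that lemma, the original constraints imply the new ones. Conversely, if a set violates an original constraint, then so does some essential subset of it. By part (iii), that subset violates a new constraint. This argument applies both to source sets and to supplies. □

### 5.3 A Rounding Algorithm for the Quadratic Cover Problem

Let $N$ be an upper bound on the size. We may assume that $N$ exceeds a sufficiently large absolute constant. Define

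$$
L=\lceil e^{\omega(N)}\rceil,\qquad T=\ln(8L),\qquad \Lambda=9\ln N,\qquad\theta=\sqrt{\Lambda/L},
$$

$$
J=1+\left\lceil\frac{\ln(NL^3)}{\ln(1/(2\theta))}\right\rceil,\qquad K=JT .
$$

We have $T=\omega(N)+O(1)$ and $\ln(1/(2\theta))=\omega(N)/2-O(\ln\ln N)$. Therefore

$$
K=2\ln N+O(\omega(N)),\qquad K\le3\ln N,\qquad e^{-T}\le\theta\le\tfrac12,\qquad 768J\le L.\tag{5.3}
$$

Given $y\in[0,1]^V$, let each element $v$ arrive at an independent exponential time of rate $y(v)$. Let $R(s)$ be the set of elements that have arrived by time $s$. It contains each $v$ independently with probability $1-e^{-sy(v)}$. The union of independent copies of $R(s)$ and $R(s')$ is distributed as $R(s+s')$.

The first lemma is the argument of [10, 19], stopped at the first violated inequality.

**Lemma 5.3** *Fix $i$ and $U\subseteq V$. Let $\pi$ be the probability that* (5.2) *fails for this $i$ and $X=U\cup R(s)$ at some time $s\le K$. Then*

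$$
\mathbb E\,h_i(U\cup R(s))\le(e^{-s}+\pi)\,h_i(U)\qquad(0\le s\le K).
$$

**Proof.** Let $\phi(s)$ be the expectation of $h_i(U\cup R(s))$ times the indicator that no violation has occurred by time $s$. At a state $X$ satisfying (5.2), the value $h_i$ decreases at expected rate at least $h_i(X)$. Transitions into violating states only decrease $\phi$ further. Hence $\phi'\le-\phi$, so $\phi(s)\le e^{-s}h_i(U)$. The remaining outcomes contribute at most $\pi h_i(U)$. □

The next lemma is the main use of the quadratic form of $g$. It bounds the value of a union by means of subsets that capture every pair of elements.

**Lemma 5.4** *Let $g$ be quadratic supermodular. Let $A_1,\dots,A_k$ be sets, and let $A_i^\ell\subseteq A_i$ for $1\le\ell\le L$. Suppose that for all $i\ne j$, $v\in A_i$ and $w\in A_j$ (possibly $v=w$), some $\ell$ has $v\in A_i^\ell$ and $w\in A_j^\ell$. Then, with $\mu_i=\max_{W\subseteq A_i}g(W)$,*

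$$
g\Bigl(\bigcup_iA_i\Bigr)\le\sum_{\ell=1}^L\Bigl(g\Bigl(\bigcup_iA_i^\ell\Bigr)-\sum_ig(A_i^\ell)\Bigr)+L\sum_i\mu_i .
$$

**Proof.** Put $C_i=\bigcup_{j<i}A_j$ and $C_i^\ell=\bigcup_{j<i}A_j^\ell$. The hypothesis with $v=w$ gives $A_i\cap C_i=\bigcup_\ell(A_i^\ell\cap C_i^\ell)$. For $X,Y\subseteq A_i$, (5.1) gives $g(X\cup Y)\ge g(X)+g(Y)-\mu_i$. Hence

$$
g(A_i\cap C_i)\ge\sum_\ell g(A_i^\ell\cap C_i^\ell)-(L-1)\mu_i .
$$

If $v\in A_i\setminus C_i$ and $w\in C_i\setminus A_i$, then some $\ell$ has $v\in A_i^\ell\setminus C_i^\ell$ and $w\in C_i^\ell\setminus A_i^\ell$. Hence

$$
a(A_i\setminus C_i,\,C_i\setminus A_i)\le\sum_\ell a(A_i^\ell\setminus C_i^\ell,\,C_i^\ell\setminus A_i^\ell).
$$

Using these two bounds, $g(A_i)\le\mu_i$ and (5.1), we obtain

$$
\begin{aligned}
g(C_{i+1})-g(C_i)&=g(A_i)-g(A_i\cap C_i)+a(A_i\setminus C_i,\,C_i\setminus A_i)\\
&\le L\mu_i+\sum_\ell\bigl(a(A_i^\ell\setminus C_i^\ell,\,C_i^\ell\setminus A_i^\ell)-g(A_i^\ell\cap C_i^\ell)\bigr)\\
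&=L\mu_i+\sum_\ell\bigl(g(C_{i+1}^\ell)-g(C_i^\ell)-g(A_i^\ell)\bigr).
\end{aligned}
$$

Summing over $i$ proves the lemma. □

We can now prove the main lemma. Its conclusion does not involve the coefficients of $g$.

**Lemma 5.5** *Let $g$ be quadratic supermodular on a nonempty set $V_0\subseteq V$, and let $\Delta=h(\emptyset)$. Suppose that*

$$
\mathbb E\,h(R(s))\le2e^{-s}\Delta\qquad(0\le s\le K).\tag{5.4}
$$

*Then some $v\in V_0$ satisfies $\Pr[v\in W(R(K))]\le1/(16N)$.*

**Proof.** By Lemma 5.1(i), any element outside $W(\emptyset)$ will do. So assume $W(\emptyset)=V_0$. Then $g(V_0)=\Delta>0$.

*Elements that are likely to remain.* For $X\subseteq V$, put

$$
p_X(v)=\Pr[v\in W(X\cup R(T))].
$$

This function vanishes outside $W(X)$. Its level sets $H_\alpha=\{v\mid p_X(v)\ge\alpha\}$, $0<\alpha\le1$, therefore satisfy $g(H_\alpha)\le h(X)$. On the other hand,

$$
\int_0^1g(H_\alpha)\,d\alpha=\sum_{\{v,w\}}a_{vw}\min\{p_X(v),p_X(w)\}-\sum_vb_vp_X(v)\ \ge\ \mathbb E\,g(W(X\cup R(T)))\ \ge\ 0 .
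$$

Hence some $\alpha\in[\theta,2\theta]$ has $g(H_\alpha)\ge-(1/\theta-1)h(X)$. Fix such a level set and call it $A(X)$. Then $p_X\ge\theta$ on $A(X)$, and $p_X<2\theta$ outside it.

For any $Y$, the union of $A(X)$ and $W(X\cup Y)$ avoids $X$, and $g(W(X\cup Y))\ge0$. So (5.1) gives

$$
g\bigl(A(X)\cap W(X\cup Y)\bigr)\ge-h(X)/\theta .\tag{5.5}
$$

*Some element is seldom in $A(X)$.* Put $M=16JL^2$. We claim that some $v\in V_0$ satisfies

$$
\Pr[v\in A(R(jT))]\le Me^{-jT}\qquad(j=0,\dots,J-1).\tag{5.6}
$$

Suppose not. For each $j<J$ with $e^{jT}>M$, draw $\lceil\Lambda e^{jT}/M\rceil\le2\Lambda e^{jT}/M$ copies of $R(jT)$. List all these samples as $X_1,\dots,X_k$. Then $k\le 2J\Lambda e^K/M\le N^3$. Also draw copies $Y_1,\dots,Y_L$ of $R(T)$. All draws are independent. Put

$$
A_i=A(X_i),\qquad A_i^\ell=A_i\cap W(X_i\cup Y_\ell).
$$

Each $v$ violates (5.6) for some $j$, necessarily with $e^{jT}>M$. So $v$ is missed by all the $A_i$ with probability at most $e^{-\Lambda}=N^{-9}$.

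Next, fix the $X_i$, and let $v\in A_i$ and $w\in A_{i'}$. By Lemma 5.1(i), the events $v\in A_i^\ell$ and $w\in A_{i'}^\ell$ are decreasing in $Y_\ell$. Each has probability at least $\theta$. By Harris's inequality, they occur together with probability at least $\theta^2$. Thus the hypothesis of Lemma 5.4 fails with probability at most $(kN)^2e^{-\theta^2L}\le1/N$.

With probability greater than $1/2$, therefore, the $A_i$ cover $V_0$ and Lemma 5.4 applies. The set $\bigcup_iA_i^\ell$ avoids $Y_\ell$, and $\mu_i\le h(X_i)$. Together with (5.5), the lemma then gives

$$
\Delta\le\Psi,\qquad\text{where}\quad\Psi=\sum_\ell h(Y_\ell)+\frac{2L}{\theta}\sum_ih(X_i).
$$

But $\Psi\ge0$, and (5.4) gives

$$
\mathbb E\,\Psi\le2Le^{-T}\Delta+\frac{2L}{\theta}\cdot\frac{4J\Lambda}{M}\,\Delta=\frac\Delta4+\frac{\theta\Delta}2\le\frac\Delta2 .
$$

This contradicts Markov's inequality and proves the claim.

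*This element is unlikely to remain until time $K$.* Take $v$ as in (5.6), and put $q_j=\Pr[v\in W(R(jT))]$. Recall that $p_X(v)=0$ if $v\notin W(X)$, and that $p_X(v)<2\theta$ if $v\notin A(X)$. Hence

$$
q_{j+1}=\mathbb E\,p_{R(jT)}(v)\le2\theta q_j+Me^{-jT}\le2\theta q_j+M\theta^j .
$$

By the definition of $J$ and by (5.3),

$$
q_J\le(2\theta)^J+M(2\theta)^{J-1}\sum_{j\ge0}2^{-j}\le3M(2\theta)^{J-1}\le\frac{48JL^2}{NL^3}\le\frac1{16N}.\qquad\square
$$

The following procedure tries either to round a vector $y$ or to find an inequality (5.2) that $y$ violates.

**Algorithm ROUND_QC**

**Input:** A budget $B\ge0$ and a vector $y\in[0,1]^V$ such that $y(v)=0$ whenever $c(v)>B$, and $\sum_{v:\,c(v)\le B}c(v)y(v)\le B$.

**Output:** A violated inequality (5.2), a feasible set of cost at most $(K+2\sqrt K)B$, or "failure".

**Step 1.** For each $i$, start with $U=\emptyset$ and repeat the following until $U=V_i$.

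- (I) Run $N^4$ fresh independent copies of the process $R(s)$, $0\le s\le K$.
- (II) If a visited set $X=U\cup R(s)$ violates (5.2) for $i$, output that inequality and halt.
- (III) Add to $U$ an element of $V_i\setminus U$ that lies in $W_i(U\cup R(K))$ in the fewest runs.

**Step 2.** Draw a fresh copy $S$ of $R(K)$. Output $S$ if it is feasible and $c(S)\le(K+2\sqrt K)B$. Otherwise output "failure". □

The sets $U$ serve only to test $y$. Their elements are not bought.

**Lemma 5.6** ROUND_QC *runs in polynomial time and fails with probability at most $1/2$.*

**Proof.** Step 1 has at most $N$ iterations in total, and each run visits at most $N+1$ sets. This gives the time bound.

Call an iteration *bad* if it reaches (III) and adds an element $v$ with $\Pr[v\in W_i(U\cup R(K))]>1/(8N)$. Condition on the earlier iterations, and let $\pi$ be as in Lemma 5.3. If $\pi>N^{-3}$, the iteration reaches (III) with probability at most $e^{-N}$.

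Otherwise $\pi\le e^{-K}$, so Lemma 5.3 gives (5.4) for the restriction of $g_i$ to $V_i\setminus U$. By Lemma 5.5, some element has probability at most $1/(16N)$. By Hoeffding's inequality, all observed frequencies are within $1/(32N)$ of the true probabilities, except with probability $2Ne^{-N^2/512}$. When they are, the iteration is not bad. As $N$ is large, a bad iteration occurs with total probability at most $1/8$.

Suppose that Step 1 finishes with no bad iteration. With probability at least $7/8$, the set $S$ then satisfies $v\notin W_i(U\cup S)$ for every triple $(i,U,v)$ that occurred in (III). In that event Lemma 5.1(ii), applied along the chain of sets $U$, gives

$$
h_i(S)=h_i(V_i\cup S)=0\qquad(1\le i\le m).
$$

Finally, $c(S)$ has mean at most $KB$ and variance at most $K\sum_v y(v)c(v)^2\le KB^2$. By Chebyshev's inequality, the cost test fails with probability at most $1/4$. The three failure probabilities sum to at most $1/2$. □

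The arrival process can be simulated with polynomially many random bits and exponentially small error. Since all outputs are checked, this affects only the failure probability, which stays below $2/3$.

**Theorem 5.7** *Problem* (QC) *of size at most $N$ has a Las Vegas $(2\ln N+O(\omega(N)))$-approximation algorithm.*

**Proof.** Scale the finite costs to integers. For an integer $B\ge0$, let $P_B$ be the polytope defined by the input conditions of ROUND_QC and by (5.2). Each of these inequalities has polynomial encoding length. By Lemma 5.1(iii), $P_B\ne\emptyset$ if $B\ge OPT$.

Run the ellipsoid method on $P_B$. If a queried point violates an input condition, return that condition. Otherwise repeat ROUND_QC until it does not fail, which takes an expected constant number of calls. If it returns a set, stop. If it returns an inequality, pass it to the ellipsoid method.

When every query is answered by a violated inequality, the method certifies $P_B=\emptyset$ after polynomially many queries [9]. Thus, in expected polynomial time, we either learn that $OPT>B$ or obtain a feasible set of cost at most $(K+2\sqrt K)B$.

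Now bisect between $-1$ and the sum of the finite costs. Keep a lower endpoint known to be below $OPT$, and an upper endpoint $B$ for which such a set is known. When the endpoints are consecutive integers, $B\le OPT$. The ratio follows from (5.3). □

**Theorem 5.8** *The conclusion of Theorem 5.7 also holds for* (EQC) *and for its integral version.*

**Proof.** We may assume $c_v(0)=0$, since adding a nonnegative constant to the objective preserves an approximation ratio. Each $c_v$ is then subadditive and satisfies $c_v((1+\gamma)s)\le(1+\gamma)c_v(s)$ for $\gamma\ge0$. Put $\gamma=1/\lceil\ln N\rceil$ and $G=\max_ih_i(\emptyset)$. Let $Q$ be a common denominator of the coefficients of the $g_i$.

The objective is nondecreasing and concave, so it attains its minimum at a vertex of the feasible polyhedron. The constraint matrix has entries 0 and 1. By Cramer's rule, every positive coordinate of a vertex is at least $\sigma=1/(Q\,N!)$. It is at most $G$, because it occurs in a tight constraint.

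Consider the grid consisting of 0 and the numbers $\sigma(1+\gamma)^j\le(1+\gamma)G$, $j\ge0$. It has polynomial size. Rounding an optimal vertex up to the grid gives a feasible vector $\hat x$ of cost at most $(1+\gamma)OPT$. In the integral version, some optimum has all its positive coordinates in $[1,\lceil G\rceil]$. There we get the same conclusion by using $\sigma=1$, replacing $G$ by $\lceil G\rceil$, and rounding the grid values down to integers.

We try all of the polynomially many possible values of $\beta=\max_vc_v(\hat x(v))$, skip those for which the instance below is infeasible, and keep the best result. Let $j^*=O(\ln^2N)$ be the least integer with $(1+\gamma)^{-j^*}\le\gamma/N$.

For each $v$ that may carry a supply and each $j=0,\dots,j^*$, create an *option* $o$ of $v$. Its supply $s_o$ is the largest grid value whose cost at $v$ is at most the threshold $\beta(1+\gamma)^{-j}$. Its cost is $c_v(s_o)$. Give the original elements infinite cost. Add to $V_i$ the options of its elements. For $W\subseteq V_i$ and a set $O$ of these options, define

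$$
g_i'(W\cup O)=g_i(W)-\sum\{s_o\mid o\notin O,\ o\text{ is an option of some }v\in W\}.
$$

An option $o$ of $v$ adds $s_o$ to both $b_v$ and $a_{vo}$, so $g'_i$ is quadratic supermodular. We obtain an instance of (QC) of size $O(N\ln^2N)$.

For a set $S$ of options, let $x_S(v)$ be the total supply of the options of $v$ in $S$. For fixed $W$, the maximum of $g_i'(W\cup O)$ over $O$ disjoint from $S$ is $g_i(W)-x_S(W)$. So $S$ is feasible exactly when $x_S$ is. By subadditivity, $x_S$ costs at most $c(S)$.

For the correct $\beta$, choose for each $v$ the option with the smallest threshold that is at least $c_v(\hat x(v))$. Its supply is at least $\hat x(v)$, and its cost is at most $(1+\gamma)c_v(\hat x(v))+\gamma\beta/N$. Hence the (QC) instance has optimum at most $(1+2\gamma)(1+\gamma)OPT$. Theorem 5.7 now gives the ratio $2\ln N+O(\omega(N))$. □

### 5.4 Applying the Rounding Algorithm to the Source Location Problems

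Lemma 5.2 and Theorems 5.7 and 5.8 give the upper bounds in the next two theorems. Theorem 3.2 gives the lower bounds.

**Theorem 5.9** *In undirected networks with edge-connectivity requirements and arbitrary nonnegative rational data, the source location problem has a Las Vegas approximation algorithm with ratio*

$$
2\ln n+O\bigl(\sqrt{\ln n\,\ln\ln n}\bigr).
$$

*So do the extended problem and its integral version. For every fixed $\varepsilon>0$, approximating the source location problem in these networks within $(2-\varepsilon)\ln n$ is NP-hard.*

In particular, no Las Vegas algorithm has a smaller leading constant unless $\mathrm{NP}=\mathrm{ZPP}$.

**Theorem 5.10** *In directed networks with arbitrary nonnegative rational data and $\tau$ positive demands, problem* (1.1) *has a Las Vegas approximation algorithm with ratio*

$$
2\ln(n\tau)+O\bigl(\sqrt{\ln n\,\ln\ln n}\bigr).
$$

*So do the extended problems with $\lambda$ and $\kappa$ and their integral versions. For* (1.1) *and every fixed $\varepsilon>0$, the ratio $(2-\varepsilon)\ln n$ is NP-hard to achieve when $\tau=1$, and $(3-\varepsilon)\ln n$ is NP-hard to achieve when $\tau$ is unrestricted.*

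## 6 Conclusion

For randomized algorithms, undirected source location with edge-connectivity requirements has approximation threshold $2\ln n$, however large the capacities and demands are. The same holds for directed networks with $n^{o(1)}$ positive demands.

For general directed networks our bounds do not meet: the leading constant lies between 3 and 4. Our algorithm is also randomized and uses the ellipsoid method. We leave open whether a deterministic algorithm, or a combinatorial one based on submodular function techniques [8], achieves the same ratios.
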